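# Adaptive Detection of Weak Known Signals in Unknown Stationary Noise: Necessary and Sufficient Spectral Conditions

Claude

*Autonomous unpublished manuscript*

***Abstract*—One of finitely many deterministic signals, of length $t$ and peak amplitude $O(t^{-1/2})$, is received in stationary noise of unknown law. We determine for which signals a detector can asymptotically match the error probability of the maximum *a posteriori* (MAP) detector that knows the law. No mixing condition is imposed. For white Gaussian noise plus arbitrary independent ergodic interference, this is possible if and only if the periodograms of the signal differences are uniformly integrable. For all ergodic noises of finite Fisher information and all weak amplitudes, with at least $t$ training samples on each side of the signal, it is possible if and only if the periodograms are uniformly bounded. A third criterion covers colored noise floors with sufficiently long training. One detector attains all three, and in the first two cases it needs no training. For periodic signals, an arbitrarily weak interference reduces any given detector to guessing along a subsequence of signal lengths, for any finite training lengths, without harming the MAP detector.**

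***Index Terms*—Adaptive detection, ergodic noise, Fisher information, score matching, signal design, weak signals.**

## I. INTRODUCTION

A receiver must decide which of $M$ known waveforms was sent over an additive channel, and it does not know the law of the noise. We ask when this ignorance is asymptotically free.

For independent noise samples, the question belongs to the theory of adaptive procedures of Stein [20], Stone [22], and Bickel [1]. Gustafsson, Hössjer, and Öberg [5] applied that theory to weak signals. They insert a kernel density estimate into the MAP rule and show that its asymptotic error probability approaches the optimum as the training sequence grows. A condition on the signals already appears there: unless the noise is symmetric, each signal must sum to zero.

Real interference comes in bursts, contains tones, and has memory of unknown form. We therefore drop independence and look for the condition on the signals that takes the place of the zero sum. To a stationary noise of finite Fisher information we attach an *information spectrum* $\mathcal I(\omega)$. If $\tilde h$ is the Fourier transform of a signal difference, then $|\tilde h|^2\mathcal I$ describes how the information about the message is spread over frequency. Adaptation succeeds when no fixed amount of this information is concentrated on sets of vanishing measure. For three noise classes we prove that this requirement is also necessary.

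1. For white Gaussian noise plus independent ergodic interference, adaptation is possible if and only if $|\tilde h|^2$ is uniformly integrable. This holds for every training length (Theorem 5.3).
2. For ergodic noises with $\mathcal I\le\gamma$, it is possible if and only if $|\tilde h|^2\gamma$ is uniformly integrable. Here $\gamma$ is integrable and bounded away from zero, $\int|\tilde h|^2\gamma$ stays bounded, and the training is sufficiently long (Theorem 5.4).
3. For all ergodic noises of finite Fisher information, it is possible at all weak amplitudes if and only if the periodograms of the signal differences are uniformly bounded. Necessity assumes at least $t$ training samples on each side of the signal (Theorem 5.5).

These criteria separate familiar waveforms. The periodic signals used in [5] fail the first. Legendre sequences and almost all coin-tossing sequences pass the first and fail the third. Linear chirps and Rudin–Shapiro sequences pass all three.

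The main obstacle is that averages of a stationary process converge at no guaranteed rate, so the usual choice of smoothing parameters is unavailable. We replace it by a risk inequality that holds for every stationary process of finite Fisher information. The converse uses an interference which can be subtracted by a receiver that knows its law, but which looks like fresh noise to any other.

Locally optimal detection has been studied for weakly dependent noise [15] and Markov noise [12] of known law. The adaptive results that we know restrict the dependence: Hannan [6] adapts linear procedures to an unknown regular spectrum, and Kreiss [9] and Steigerwald [19] treat ARMA processes. Universal decoding for channels with memory [4] concerns error exponents and requires a separability condition on the channel family. Closest in aim is the work of Zschetzsche *et al.* [23], whose neural detector for stationary noise is optimal provided that the network learns the optimal transformation. Schneorson and Wiesel [18] integrate a learned score to obtain likelihood ratios, and bound the local loss of power by the score error. We know of no earlier characterization of the signals that permit adaptation. Our fitting criterion is that of Cox [3] and Hyvärinen [8], and its analysis follows Stein's unbiased risk estimate [21]. We also use contiguity [10] and the category method for ergodic measures [14].

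Our positive results are pointwise in the noise law and give no rate. In the negative results, the noise depends on the detector and the failure occurs along a subsequence.

Section II sets up the problem. The detector is defined in Section III and analyzed in Section IV. Section V gives the three criteria, and Section VI gives examples. The longer proofs are in the Appendices.

## II. DETECTION PROBLEM

### A. Model and Optimal Detector

Let $N=(N_i)_{i\in\mathbb Z}$ be a real, strictly stationary process. The receiver observes

$$\theta s_{ki}+N_i,\qquad i\in W=\{-n+1,\dots,t+n\},$$

where $k$ is uniform on $\{1,\dots,M\}$, $M\ge2$, and $s_{ki}=0$ unless $1\le i\le t$. The $2n$ outer samples form the training sequence. The signals, the amplitude $\theta$, and the finite number $n\ge0$ are known and may depend on $t$. Limits are taken as $t\to\infty$ through an infinite set of integers.

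Put $h_k=\theta(s_k-s_1)$. After subtracting $\theta s_1$, the observation is $X=h_k+N$ on $W$. We assume throughout that the signals are weak:

**i)** $\max_{k,i}|h_{ki}|\le H/\sqrt t$ for a constant $H\ge1$.

This covers bounded signals with $\theta=C/\sqrt t$, the scaling of [5].

A detector $\phi$ is a sequence of possibly randomized rules based on $X$. Its error probability is $P_t(\phi;N)$. The MAP detector knows the law of $N$, sees the same record, and has the minimal error probability $P_t^*(N)$. We call $\phi$ *consistent* at $N$ if

$$P_t(\phi;N)-P_t^*(N)\to0.$$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm of a random variable, and $(T^ix)_j=x_{i+j}$. The Fourier transform of a sequence $b$ is $\tilde b(\omega)=\sum_ib_ie^{\sqrt{-1}\,i\omega}$. Frequency integrals and the measure $|E|$ of a set refer to normalized Lebesgue measure on $[-\pi,\pi]$. A sequence of integrable functions $f_t\ge0$ is *uniformly integrable* if $\int_{E_t}f_t\to0$ whenever $|E_t|\to0$. In that case $\int f_t$ is bounded.

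By the spectral representation, every square-integrable $\psi(N)$ satisfies

$$\Big\|\sum_ib_i\psi(T^iN)\Big\|\le\|\tilde b\|_\infty\,\|\psi(N)\|.\tag{2.1}$$

### B. Fisher Information Spectrum

Let $\mathcal C$ consist of the bounded $C^1$ functions of finitely many coordinates that have bounded derivatives. The Fisher information of $N$ is

$$J=\sup_{\psi\in\mathcal C}\{2E\,\partial_0\psi(N)-E\psi(N)^2\}.$$

It is the largest efficacy $(E\partial_0\psi)^2/E\psi^2$ of a nonlinearity with memory. Our assumption on the noise is:

**ii)** $J<\infty$.

For a real, finitely supported $b$, put $\partial_b=\sum_ib_i\partial_i$.

*Proposition 2.1:*

a) Under ii), there is a square-integrable $\xi(N)$ such that $S_b=\sum_ib_i\xi(T^iN)$ satisfies

$$E[S_b\,\psi(N)]=E\,\partial_b\psi(N),\qquad\psi\in\mathcal C.\tag{2.2}$$

There is also an even function $\mathcal I\ge0$ with $\int\mathcal I=J$ and

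$$ES_b^2=\int|\tilde b|^2\,\mathcal I.\tag{2.3}$$

b) For i.i.d. noise whose density has finite Fisher information $I(f)$, we have $\mathcal I\equiv I(f)$. For Gaussian noise with spectral density $g$ and $\int1/g<\infty$, we have $\mathcal I=1/g$.

c) If $Z$ satisfies ii), and $Y$ is stationary and independent of $Z$, then $Z+Y$ satisfies ii) and $\mathcal I_{Z+Y}\le\mathcal I_Z$ almost everywhere.

The function $\xi$ is, up to sign, the logarithmic derivative of the law of $N$; cf. [2]. By b) and c), a white thermal component makes $\mathcal I$ bounded, whatever independent stationary interference is added.

## III. ADAPTIVE DETECTOR

The detector uses $\nu$ training samples on each side, where $0\le\nu\le n$. Put

$$d=\lceil\log t\rceil,\qquad L=\lceil t^{1/4}\rceil,\qquad r=L+d.$$

These values are chosen to simplify the proofs. Fix $h=h_k$. We estimate the score $S=S_h$ in three steps.

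*Nonlinearities:* Let $\varphi_1,\varphi_2,\dots$ enumerate the functions

$$\Big(1+\sum_i|a_i|\Big)^{-2}\cos\Big(\sum_ia_ix_i\Big),\qquad\Big(1+\sum_i|a_i|\Big)^{-2}\sin\Big(\sum_ia_ix_i\Big),$$

where $a$ is rational and finitely supported. Order them so that $\varphi_\alpha$ depends only on coordinates in $[-\alpha,\alpha]$. By uniqueness of Fourier transforms, their span is dense in $L^2$ of every law on $\mathbb R^{\mathbb Z}$.

*Clipped filters:* Call a real sequence $v$ *admissible at level* $\Lambda$ if it is supported in $(-\nu+r,\,t+\nu-r]$ and $\|\tilde v\|_\infty\le\Lambda$. Let $v^\Lambda$ be the admissible sequence closest to $h$ in Euclidean norm. The admissible set is convex and contains $0$, so $|v^\Lambda|\le|h|\le H$. Let $F(x)\in\mathbb R^{d^2}$ have the components

$$\sum_iv_i^\Lambda\,\varphi_\alpha(T^ix),\qquad\Lambda,\alpha\in\{1,\dots,d\}.$$

*Score matching:* Write $F_j(x)=F(T^jx)$, and define

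$$A=\frac1d\,\mathrm{Id}+\frac1L\sum_{j=1}^LF_jF_j^{\mathsf T},\qquad q(x)=\frac1L\sum_{j=1}^L(\partial_hF)(T^jx),\qquad\beta=A^{-1}q,$$

$$U(x)=\bar\beta(x)^{\mathsf T}F(x),\qquad\bar\beta(x)=\frac1L\sum_{j=1}^L\beta(T^{-j}x).$$

This is a ridge regression of the unobserved score on $F$, in which (2.2) has been used to eliminate the score. The data thus select both the nonlinearity and the clipping level. The statistic $U$ depends only on coordinates in $(-\nu,t+\nu]$.

Let $U_k$ be the statistic built from $h_k$, so that $U_1=0$. The detector is

$$\hat\phi_\nu(X)=\arg\max_{1\le k\le M}U_k(X-h_k/2).\tag{3.1}$$

The next lemma shows that a weak signal barely moves $\beta$. Put $Q=(L^{-1}\sum_{j=1}^L|F_j|^2)^{1/2}$.

*Lemma 3.1:* Assume i). Then $EQ(N)^2=E|F(N)|^2\le d^4$, and every translate $z$ of $h$ satisfies

$$|\partial_z\beta|\le2H^3d^5(1+Q)L^{-1/2}.\tag{3.2}$$

Moreover, with $V=\bar\beta(N)^{\mathsf T}\partial_hF(N)$,

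$$\sup_{|u|\le1}|U(N-uh)-U(N)+uV|\xrightarrow{p}0.\tag{3.3}$$

## IV. ASYMPTOTICS OF THE ADAPTIVE DETECTOR

### A. Convergence of the Estimated Score

The remainder in the following inequality is the same for all noise laws.

*Proposition 4.1:* Assume i) and ii). For every $c\in\mathbb R^{d^2}$,

$$\|U(N)-S\|^2\le\|c^{\mathsf T}F(N)-S\|^2+\frac{|c|^2}{d}+\frac{8H^3d^9}{\sqrt L}.\tag{4.1}$$

The right side can be made small under any one of the following conditions, each required for all $k$.

**iiia)** $|\tilde h_k|^2\mathcal I$ is uniformly integrable, and $\nu/t\to\infty$.

**iiib)** $|\tilde h_k|^2$ is uniformly integrable, and $\mathcal I$ is bounded.

**iiic)** $\sup_t\|\tilde h_k\|_\infty<\infty$.

*Proposition 4.2:* Assume i), ii), and one of iiia)–iiic). Then $\|S\|$ is bounded and $\|U(N)-S\|\to0$.

### B. Consistency

The score describes only infinitesimal shifts. Together with (3.3), however, it determines the likelihood ratio.

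*Proposition 4.3:* Assume i) and ii). Then the noise on $W$ has a density $p$. If $\|S\|$ is bounded and $\|U(N)-S\|\to0$, then

$$\log\frac{p(N-h)}{p(N)}-U(N-h/2)\xrightarrow{p}0.\tag{4.2}$$

Furthermore, for measurable $B_t\subset\mathbb R^W$, $P(N\in B_t)\to0$ implies $P(N+h\in B_t)\to0$.

*Theorem 4.4:* Assume i), ii), and one of iiia)–iiic). Then $\hat\phi_\nu$ is consistent at $N$.

*Proof:* Put $p_k=p(\cdot-h_k)$ and fix $\varepsilon>0$. Let $B_t$ be the set where $p=0$ or $|\log(p_k/p)(x)-U_k(x-h_k/2)|>\varepsilon$ for some $k$. By Proposition 4.3, its probability tends to zero under every hypothesis. Outside $B_t$, rule (3.1) selects a density that is at least $e^{-2\varepsilon}\max_kp_k$. Since $1-P_t^*=M^{-1}\int\max_kp_k$, the excess error is at most $2\varepsilon+o(1)$. ∎

The theorem needs neither ergodicity nor moments of the noise. Under iiib) or iiic) we may take $\nu=0$, although the competing MAP detector uses the whole record.

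## V. WHEN ADAPTATION IS POSSIBLE

### A. Masking by Weak Interference

In this section, processes that are added together are independent. The counterexamples are built on a Gaussian noise floor:

**iv)** $Z$ is stationary, centered, and Gaussian with spectral density $1/\gamma$, where $\gamma$ is even and integrable and $\inf\gamma>0$.

If $Y$ is ergodic, so is $Z+Y$, because $Z$ is mixing. By Proposition 2.1, $\mathcal I_{Z+Y}\le\gamma$.

*Theorem 5.1:* Assume i) and iv). For $t$ in an infinite set $\mathcal T$, let $\zeta^{(t)}$ be a stationary process with $E(\zeta_0^{(t)})^2\to0$. For every choice of training lengths, every detector $\phi$, and every $\delta>0$, there is one stationary ergodic process $Y$ with $EY_0^2\le\delta$ such that, along a subsequence of $\mathcal T$,

$$P_t(\phi;Z+Y)\ge P_t^*(Z+\zeta^{(t)})-o(1),\qquad P_t^*(Z+Y)=P_t^*(Z)+o(1).$$

Thus a fixed interference hurts the detector as much as a jammer of vanishing power that is redesigned for every $t$. Along the same subsequence it costs the MAP detector nothing.

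Let $K_W$ be the covariance matrix of $Z$ on $W$, and put $\Gamma_t^W=(h_k^{\mathsf T}K_W^{-1}h_l)_{k,l}$. Then $P_t^*(Z)=\mathcal G(\Gamma_t^W)$, where

$$\mathcal G(\Gamma)=1-\frac1ME\max_k\exp(G_k-\Gamma_{kk}/2),\qquad G\sim\mathcal N(0,\Gamma).$$

For a symmetric set $E$ of frequencies, put $\Gamma_t(E)=(\int_E\tilde h_k\overline{\tilde h_l}\,\gamma)_{k,l}$. We will use the condition

**v)** $\Gamma_t^W-\Gamma_t([-\pi,\pi])\to0$.

For constant $\gamma$, it holds for every $n$. In general, (A1) below gives a sequence $n_t^0\ge t^2$, depending only on $\gamma$ and the $h_k$, such that v) holds whenever $n\ge n_t^0$.

*Proposition 5.2:* Assume i), iv), and v). Suppose that, along a subsequence, symmetric sets $E_t$ satisfy

$$0<|E_t|\to0,\qquad\Gamma_t(E_t^c)\to\Gamma^0,\qquad\Gamma_t(E_t)\to\Gamma^1\ne0.$$

For every $\phi$ and $\delta>0$, there is an ergodic $Y$ with $EY_0^2\le\delta$ such that, along a further subsequence,

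$$\liminf P_t(\phi;Z+Y)\ge\mathcal G(\Gamma^0)>\mathcal G(\Gamma^0+\Gamma^1)=\lim P_t^*(Z+Y).\tag{5.1}$$

### B. Necessary and Sufficient Conditions

*Theorem 5.3 (White Noise Floor):* Assume i). Let the training lengths be arbitrary, let $Z$ be white Gaussian noise, and let $\delta>0$. The following are equivalent.

a) $|\tilde h_k|^2$ is uniformly integrable for every $k$.

b) Some detector is consistent at $Z+Y$ for every ergodic $Y$ with $EY_0^2\le\delta$.

c) The detector $\hat\phi_0$, which uses no training, is consistent at every stationary noise with $J<\infty$ and bounded $\mathcal I$.

*Theorem 5.4 (Colored Noise Floor):* Assume i), let $\gamma$ be as in iv), and suppose that $\sup_{t,k}\int|\tilde h_k|^2\gamma<\infty$ and $n\ge n_t^0$. Some detector is consistent at every ergodic noise with $\mathcal I\le\gamma$ if and only if $|\tilde h_k|^2\gamma$ is uniformly integrable for every $k$. In that case $\hat\phi_n$ is such a detector.

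*Proof of Theorems 5.3 and 5.4:* Sufficiency is Theorem 4.4 under iiib) and iiia), respectively. In Theorem 5.3, c) implies b) by Proposition 2.1.

Suppose that uniform integrability fails for some $k$, with $\gamma$ constant in the case of Theorem 5.3. Along a subsequence there are then sets $E_t$ with $|E_t|\to0$ and $\Gamma_t(E_t)_{kk}$ bounded away from zero. They may be taken symmetric. All the matrices are bounded, so Proposition 5.2 applies along a further subsequence, and (5.1) excludes consistency. ∎

Without a prescribed floor, even spectral peaks of negligible energy matter, since the noise may have a deep notch at the same frequency. Define

$$\kappa_t=\max_k\;t^{-1/2}\|\tilde s_k-\tilde s_1\|_\infty.$$

*Theorem 5.5 (All Noises of Finite Fisher Information):* Let $|s_{ki}|\le B$ for a constant $B$, and let $n\ge t$.

a) If $\kappa_t$ is bounded, then for all amplitudes $\theta=O(t^{-1/2})$, the detector $\hat\phi_0$ is consistent at every stationary noise with $J<\infty$.

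b) If $\kappa_t$ is unbounded, there are amplitudes $\theta=O(t^{-1/2})$ with the following property. For every $\phi$, there is an ergodic noise $N$ with $J<\infty$ such that, along a subsequence,

$$\liminf P_t(\phi;N)\ge1-\frac1M,\qquad\limsup P_t^*(N)\le1-\frac2M.$$

c) Suppose that $\kappa_t$ is unbounded and that, for every $k$ and every fixed $m\ne0$,

$$\frac1t\sum_i(s_{ki}-s_{1i})(s_{k,i+m}-s_{1,i+m})\to0.\tag{5.2}$$

Then at $\theta=C/\sqrt t$, for any $C>0$, no detector is consistent at all ergodic noises with $J<\infty$.

For $M=2$, part b) says that the MAP error tends to zero while the given detector does no better than a coin. Part a) also holds when $n<t$. We do not settle necessity in that case.

## VI. EXAMPLES

In all examples $\theta=C/\sqrt t$. In Examples 2 and 3, $M=2$, $s_1=0$, and $s_2=s$.

*Example 1 (Periodic Signals):* Let the signals be distinct fixed sequences with a common period $t_0$, restricted to $1\le i\le t$. Both signal sets simulated in [5], including the MPSK signals, are of this form. Let $E_t$ consist of the frequencies within $t^{-1/2}$ of a multiple of $2\pi/t_0$. Summing geometric series gives $\int_{E_t^c}|\tilde h_k|^2=O(t^{-1/2})$. For white $Z$, Proposition 5.2 therefore applies with $\Gamma^0=0$, and $\mathcal G(0)=1-1/M$.

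Hence, for any detector and any finite training lengths, an ergodic interference of arbitrarily small power reduces the detector to guessing along a subsequence. Along that subsequence the MAP detector keeps its white-noise performance. The consistency theorems of [5] thus depend essentially on restricting the dependence of the noise.

*Example 2 (Noise-Like Sequences):* For the Legendre sequence of prime length $t$, we have $t^{-2}\int|\tilde s|^4\to5/3$ [7], so $|\tilde h_2|^2$ is uniformly integrable. On the other hand, $\kappa_t\ge(2/\pi)\log\log t$ for large $t$ [13]. Condition (5.2) holds because the periodic autocorrelations equal $-1$. Adaptation is therefore possible above a white noise floor. When $n\ge t$, it is impossible over all ergodic noises with $J<\infty$.

The same is true for the initial segments of almost every coin-tossing sequence. Here $\kappa_t$ is almost surely of order $\sqrt{\log t}$ [17], and (5.2) follows from the strong law. The norm $t^{-1/2}(\int|\tilde s|^4)^{1/4}$ has fourth moment at most $2$ and Lipschitz constant at most $t^{-1/4}$ as a function of $s$. By [11, Theorem 4.7], it exceeds its median by more than $1$ with probability at most $4e^{-\sqrt t/8}$. It is therefore almost surely bounded.

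*Example 3 (Flat Signals):* The Rudin–Shapiro sequence has $\kappa_t\le5$ [16]. The chirp $s_i=\cos(\pi i^2/t)$ has bounded $\kappa_t$ by van der Corput's second-derivative estimate. For these signals, $\hat\phi_0$ is consistent at every stationary noise with $J<\infty$.

## APPENDIX I
## PROOFS FROM SECTIONS II AND III

### Proof of Proposition 2.1

a) By homogeneity, $|E\partial_0\psi|\le\sqrt J\,\|\psi\|$ on $\mathcal C$, which is dense in $L^2$. The Riesz theorem gives $\xi$ with $E\xi\psi=E\partial_0\psi$ and $E\xi^2=J$. Stationarity and linearity then give (2.2).

If $\psi\in\mathcal C$ depends only on coordinates in $[-m,m]$, then $E[\xi(T^iN)\psi(N)]=E\partial_i\psi=0$ for $|i|>m$. The cross-spectral measure of $\xi$ and $\psi$ thus has a trigonometric polynomial as density. It differs from the spectral measure of $\xi$ by at most $\|\xi\|\,\|\xi-\psi\|$ in total variation. Letting $\psi\to\xi$ shows that the latter measure has a density $\mathcal I$. This gives (2.3).

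Every even nonnegative trigonometric polynomial equals $|\tilde b|^2$ for some real $b$. Hence an equality or inequality between the integrals (2.3), valid for all $b$, carries over to the spectra almost everywhere.

b) In the i.i.d. case, integration by parts gives $\xi=-(f'/f)(N_0)$. In the Gaussian case, let $K_W$ be the covariance matrix on a finite set $W$ containing the support of $b$. With $v$ ranging over sequences supported in $W$,

$$b^{\mathsf T}K_W^{-1}b=\sup_v\Big\{2v^{\mathsf T}b-\int|\tilde v|^2g\Big\}=\int\frac{|\tilde b|^2}g-\inf_v\int\Big|\tilde v-\frac{\tilde b}g\Big|^2g.\tag{A1}$$

This increases to $\int|\tilde b|^2/g$ as $W\uparrow\mathbb Z$. By Gaussian integration by parts, the left side is also the supremum of $2E\partial_b\psi-E\psi^2$ over those $\psi\in\mathcal C$ that depend only on $W$. Thus $J<\infty$ and $ES_b^2=\int|\tilde b|^2/g$.

c) Conditioning on $Y$ gives $E\partial_b\psi(Z+Y)=E[S_b^Z\,\psi(Z+Y)]$. Hence ii) holds, and $S_b^{Z+Y}=E[S_b^Z\mid Z+Y]$ has norm at most $\|S_b^Z\|$. ∎

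### Proof of Lemma 3.1

Each $\varphi=\varphi_\alpha$ satisfies

$$|\varphi|\le1,\qquad\sum_m\sup|\partial_m\varphi|\le1,\qquad\sum_{m,m'}\sup|\partial_m\partial_{m'}\varphi|\le1.$$

By (2.1), each of the $d^2$ components of $F(N)$ has second moment at most $d^2$. This proves the first claim.

Let $z,z'$ be translates of $h$. By Minkowski's inequality, the sequence $(\partial_z(\varphi\circ T^i)(x))_i$ has Euclidean norm at most $|z|\le H$. Likewise, $(\partial_z\partial_{z'}(\varphi\circ T^i)(x))_i$ has norm at most $|z|\max_i|z_i'|\le H^2/\sqrt t$. Since $|v^\Lambda|\le H$ and $\|\tilde v^\Lambda\|_\infty\le d$, the Cauchy–Schwarz inequality and Parseval's identity give

$$|\partial_zF_j|\le dH^2,\qquad|\partial_z\partial_{z'}F_j|\le\frac{dH^3}{\sqrt t},\qquad\sum_j|\partial_zF_j|^2\le d^4H^2.\tag{A2}$$

The operator norm of $A^{-1}$ is at most $d$, so $|\beta|\le d^2H^2$. By (A2), $|\partial_zq|\le dH^3/\sqrt t$, and the operator norm of $\partial_zA$ is at most

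$$\frac2L\sum_{j=1}^L|F_j|\,|\partial_zF_j|\le\frac{2Qd^2H}{\sqrt L}.$$

Now (3.2) follows from $\partial_z\beta=A^{-1}(\partial_zq-(\partial_zA)\beta)$.

For $|u|\le1$, (A2) gives $Q(x-uz)\le Q(x)+dH^2$. Integrating (3.2) and using stationarity,

$$E\sup_{|u|\le1}|\bar\beta(N-uh)-\bar\beta(N)|=O(d^7L^{-1/2}).$$

Also $\sup_{|u|\le1}|F(N-uh)|\le|F(N)|+dH^2=O_p(d^2)$, and

$$|F(N-uh)-F(N)+u\,\partial_hF(N)|\le dH^3/\sqrt t.$$

The left side of (3.3) is therefore $O_p(d^9L^{-1/2})+O(d^3t^{-1/2})$. ∎

## APPENDIX II
## PROOFS FROM SECTION IV

### Proof of Proposition 4.1

All functions are evaluated at $N$. Let $h^j$ be the translate with $h_i^j=h_{i-j}$, and put $S_j=S_{h^j}$. By Jensen's inequality and stationarity,

$$\|U-S\|^2\le\frac1L\sum_{j=1}^LE(\beta^{\mathsf T}F_j-S_j)^2.\tag{A3}$$

For fixed $t$, the function $\beta^{\mathsf T}F_j$ belongs to $\mathcal C$, and $\partial_{h^j}F_j=(\partial_hF)\circ T^j$. Hence (2.2) yields

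$$\frac1L\sum_jE[S_j\,\beta^{\mathsf T}F_j]=E\beta^{\mathsf T}q+\rho,\qquad\rho=\frac1L\sum_jE[(\partial_{h^j}\beta)^{\mathsf T}F_j].$$

By Lemma 3.1,

$$|\rho|\le2H^3d^5L^{-1/2}E[(1+Q)Q]\le4H^3d^9L^{-1/2}.$$

Furthermore, $L^{-1}\sum_j(\beta^{\mathsf T}F_j)^2\le\beta^{\mathsf T}A\beta=\beta^{\mathsf T}q$. Expanding (A3) gives

$$\|U-S\|^2\le ES^2-E\beta^{\mathsf T}q+2|\rho|.$$

For every fixed $c$, we have $\beta^{\mathsf T}q=q^{\mathsf T}A^{-1}q\ge2c^{\mathsf T}q-c^{\mathsf T}Ac$. Take expectations, using $Eq=E[SF]$ and $EA=d^{-1}\mathrm{Id}+E[FF^{\mathsf T}]$. This gives (4.1). ∎

### Proof of Proposition 4.2

We need a standard taper. Given an integer interval $I$ and an integer $\ell\ge1$, there is a sequence $\tau$ with values in $[0,1]$ that equals $1$ on $I$, vanishes at distance at least $\ell$ from $I$, and satisfies

$$\int|\tilde\tau|\le(1+\#I/\ell)^{1/2}.\tag{A4}$$

Indeed, take $\ell^{-1}$ times the convolution of the indicators of two intervals of lengths $\#I+\ell-1$ and $\ell$, and apply the Cauchy–Schwarz inequality.

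In all three cases $|\tilde h|^2\mathcal I$ is uniformly integrable, so $\|S\|$ is bounded by (2.3). Fix an integer $\Lambda$ and a finite linear combination $\psi$ of the $\varphi_\alpha$. For large $t$, the sum $\sum_iv_i^\Lambda\psi(T^iN)$ equals $c^{\mathsf T}F(N)$ with $|c|$ independent of $t$. By (4.1), (2.1), and (2.3),

$$\limsup\|U-S\|\le\Lambda\|\psi-\xi\|+\limsup\Big(\int|\tilde h-\tilde v^\Lambda|^2\mathcal I\Big)^{1/2}.$$

We may let $\psi\to\xi$. It remains to show that

$$\lim_{\Lambda\to\infty}\limsup_{t\to\infty}\int|\tilde h-\tilde v^\Lambda|^2\,\mathcal I=0.\tag{A5}$$

Since $\mathcal I$ is integrable, a uniformly bounded sequence of functions that tends to zero in $L^2(d\omega)$ also does so in $L^2(\mathcal I\,d\omega)$. We use this twice below. Put $\chi_\Lambda=\tilde h\min(1,\Lambda/|\tilde h|)$. This function has real Fourier coefficients, and it differs from $\tilde h$ only on a set of measure at most $H^2/\Lambda^2$.

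*Case iiia):* Radial clipping is a contraction, so $\int|\chi_\Lambda'|^2\le\int|\tilde h'|^2\le t^2H^2$. The Fejér mean of $\chi_\Lambda$ with multipliers $(1-|i|/(\nu-r))_+$ is the transform of an admissible sequence. Its $L^2$ distance from $\chi_\Lambda$ is at most $tH/(\nu-r)\to0$. Since $\chi_\Lambda$ is the projection of $\tilde h$ onto the convex set of functions bounded by $\Lambda$,

$$\int|\tilde v^\Lambda-\chi_\Lambda|^2\le\int|\tilde h-\tilde v^\Lambda|^2-\int|\tilde h-\chi_\Lambda|^2\to0.$$

As $|\tilde v^\Lambda-\chi_\Lambda|\le2\Lambda$, the convergence also holds with the weight $\mathcal I$. Finally,

$$\int|\tilde h-\chi_\Lambda|^2\mathcal I\le\int_{\{|\tilde h|>\Lambda\}}|\tilde h|^2\mathcal I,$$

and uniform integrability gives (A5).

*Case iiib):* Fix $0<\varepsilon<1/4$. Choose $\Lambda_0$ so that the coefficient sequence $y$ of $\chi_{\Lambda_0}$ satisfies $|h-y|\le\varepsilon$ for all large $t$. Take $\tau$ from (A4) with $I=[2\varepsilon t,(1-2\varepsilon)t]\cap\mathbb Z$ and $\ell=\lfloor\varepsilon t\rfloor$. For large $t$, the pointwise product $\tau y$ is admissible at every level $\Lambda\ge2\Lambda_0/\sqrt\varepsilon$. By i),

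$$|h-v^\Lambda|\le|h-\tau y|\le|(1-\tau)h|+|h-y|\le2H\sqrt\varepsilon+\varepsilon+o(1).$$

Since $\mathcal I$ is bounded, (A5) follows.

*Case iiic):* Let $\Lambda\ge1+\sup_t\|\tilde h\|_\infty$. Deleting the first and last $r$ entries of $h$ changes $\tilde h$ uniformly by at most $2rH/\sqrt t\to0$. For large $t$ the result is admissible. Hence $|h-v^\Lambda|\to0$, while $|\tilde h-\tilde v^\Lambda|\le2\Lambda$. This gives (A5). ∎

### Proof of Proposition 4.3

By (2.2), the distributional derivative of the law of $N_W$ in coordinate $i$ is that law multiplied by $-E[\xi(T^iN)\mid N_W]$. Translation is therefore continuous in total variation. The mollifications of the law converge to it in total variation, so it has a density $p$. This density lies in the Sobolev space $W^{1,1}$, and

$$-\partial_hp=S_W\,p,\qquad S_W=E[S\mid N_W].$$

Let $B_0=\sup_t\|S\|$. Then $E|U-S_W|\le\|U-S\|\to0$, and $\int|p(x-uh)-p(x)|\,dx\le|u|B_0$.

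We first show that $V$ in (3.3) is bounded in probability. For $K\ge1$, Markov's inequality and the total variation bound give

$$P(|U(N)|>K)\le B_0/K+o(1),\qquad P(|U(N-h/K)|>K)\le2B_0/K+o(1).$$

Taking $u=1/K$ in (3.3), we obtain $P(|V|>K(2K+1))\le3B_0/K+o(1)$.

Define $\lambda_u(x)=\int_0^uU(x-wh)\,dw$. By (3.3), $\sup_{0\le u\le1}|\lambda_u(N)|$ is bounded in probability, and $\lambda_1(N)-U(N-h/2)\xrightarrow{p}0$.

Choose a version of $p$ that is absolutely continuous on almost every line parallel to $h$. On such a line,

$$\frac d{du}\big[p(x-uh)e^{-\lambda_u(x)}\big]=(S_W-U)(x-uh)\,p(x-uh)\,e^{-\lambda_u(x)}.$$

Integrate over $0\le u\le1$ and over $D_K=\{x:\sup_{0\le u\le1}|\lambda_u(x)|\le K\}$. This gives

$$\int_{D_K}\big|p(x-h)e^{-\lambda_1(x)}-p(x)\big|\,dx\le e^KE|S_W-U|\to0.$$

Letting $K\to\infty$ proves (4.2).

The same argument applies to the pair $(-h,-U)$. Hence $\log[p(N+h)/p(N)]$ is bounded in probability. For every $K$,

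$$P(N+h\in B_t)\le e^KP(N\in B_t)+P\big(p(N+h)<e^{-K}p(N)\big),$$

which proves the last assertion. ∎

## APPENDIX III
## PROOFS FROM SECTION V

### Proof of Theorem 5.1

Adding independent noise cannot lower the MAP error, since the receiver could add it itself. In particular, $P_t^*(Z+Y)\ge P_t^*(Z)$.

Let $\mathcal Y$ be the set of laws of stationary processes with $EY_0^2\le\delta$. It is compact and metrizable in the weak topology. A law is ergodic if and only if

$$\inf_\ell\operatorname{Var}\Big(\frac1\ell\sum_{i=1}^\ell\varphi_\alpha(T^iY)\Big)=0\qquad\text{for every }\alpha.$$

The ergodic laws therefore form a countable intersection of open sets. Those with $EY_0^2<\delta$ are dense: scale a given process down slightly, concatenate independent copies of a long block, and apply a uniformly random shift.

For fixed $t$, the density of $Z+Y$ on $W$ is a mixture of translates of a nondegenerate Gaussian density. By Scheffé's lemma, it depends continuously in $L^1$ on the law of $Y$. Put $e_t=P_t^*(Z+\zeta^{(t)})$. Let $\mathcal O_j$ be the set of laws for which some $t\in\mathcal T$ with $t\ge j$ satisfies

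$$P_t(\phi;Z+Y)>e_t-1/j,\qquad P_t^*(Z+Y)<P_t^*(Z)+1/j.\tag{A6}$$

Each $\mathcal O_j$ is open. By Baire's theorem, it suffices to show that each is dense.

Let $\mathcal U\subset\mathcal Y$ be open and nonempty. Choose an ergodic $Y^0$ and $\varepsilon>0$ such that $Y^1=Y^0+\varepsilon\eta$ has its law in $\mathcal U$ and power below $\delta$. Here $\eta$ is i.i.d. standard normal, so $Y^1$ is ergodic.

Put $m=t+2n$ and $R=m^2$. Let $y$ be the $R$-periodic continuation of $(Y_i^1+\zeta_i^{(t)})_{i=1}^R$. For each realization $y$, let $\mu_y$ be the stationary law of $T^\sigma y$, where $\sigma$ is uniform modulo $R$. We show that, for large $t$, some realization has $\mu_y\in\mathcal U\cap\mathcal O_j$.

*Step 1 (Closeness):* Apply the ergodic theorem to $Y^1$, and note that $R^{-1}\sum_{i=1}^R(\zeta_i^{(t)})^2\xrightarrow{p}0$. It follows that the $\mu_y$-expectations of $x_0^2$, and of every bounded Lipschitz function of finitely many coordinates, converge in probability to the corresponding expectations for $Y^1$. Hence $P(\mu_y\in\mathcal U)\to1$.

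*Step 2 (The Given Detector):* For all but a fraction $1/m$ of the shifts, the indices $\sigma+W$ modulo $R$ form an interval in $\{1,\dots,R\}$. For such a shift, averaging over $y$ gives the interference on $W$ the law of $Y^1+\zeta^{(t)}$. The error probability of $\phi$ under $\mu_y$ therefore has mean at least

$$P_t(\phi;Z+\zeta^{(t)}+Y^1)-1/m\ge e_t-1/m.$$

It never exceeds $1$. Hence the first inequality in (A6) holds with probability at least $1/j-1/m$.

*Step 3 (The Informed Detector):* Fix two distinct shifts $\sigma,\sigma'$. Each index pair $\{\sigma+i,\sigma'+i\}$ modulo $R$, with $i\in W$, meets at most two of the others. We can thus select at least $m/3$ disjoint pairs. Given $Y^0$ and $\zeta^{(t)}$, the corresponding differences $y_{\sigma+i}-y_{\sigma'+i}$ are independent normal variables of variance $2\varepsilon^2$. Each exceeds $\varepsilon/2$ in modulus with probability at least $0.7$. By Hoeffding's inequality and a union bound, for an absolute constant $c>0$,

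$$\sum_{i\in W}(y_{\sigma+i}-y_{\sigma'+i})^2\ge\frac{\varepsilon^2m}{24}\qquad\text{for all }\sigma\ne\sigma'\tag{A7}$$

holds with probability at least $1-R^2e^{-cm}$, which tends to $1$.

Suppose (A7) holds. A receiver that knows $\mu_y$ can select the shift of $y$ closest to $X$ on $W$. It prefers a wrong shift, with difference vector $\Delta$, only if $\Delta^{\mathsf T}(Z+h_k)\ge|\Delta|^2/2$. Now $|h_k|\le H$, and $\Delta^{\mathsf T}Z$ has variance at most $|\Delta|^2/\inf\gamma$. For large $t$, the probability of selecting a wrong shift is thus at most

$$R\exp\Big\{-\frac{\inf\gamma}2\Big(\varepsilon\sqrt{m/96}-H\Big)^2\Big\}\to0.$$

The receiver subtracts the selected shift and applies the MAP rule for $Z$. This gives the second inequality in (A6).

The events in Steps 1 and 3 have probabilities tending to $1$, and the event in Step 2 has probability bounded away from zero. For large $t$ they intersect. ∎

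### Proof of Proposition 5.2

The function $\mathcal G$ is continuous. We first show that it is monotone. Let $a_k$ and $b_k$ be the variables $\exp(G_k-\Gamma_{kk}/2)$ formed independently for $\Gamma=\Gamma^0$ and $\Gamma=\Gamma^1$, and let $k^*$ maximize $a_k$. Then

$$M\big(1-\mathcal G(\Gamma^0+\Gamma^1)\big)=E\max_ka_kb_k\ge E\,a_{k^*}b_{k^*}=M\big(1-\mathcal G(\Gamma^0)\big).$$

This holds for any two positive semidefinite matrices. In our case $\Gamma_{11}^1=0$ and $\Gamma^1\ne0$. For each value of $k^*$, some $\log(b_l/b_{k^*})$ is therefore a nondegenerate normal variable. It exceeds $\log(a_{k^*}/a_l)$ with positive probability, so the inequality is strict.

Let $\zeta^{(t)}$ be Gaussian with spectral density $|E_t|^{-1/2}1_{E_t}$. Its power is $|E_t|^{1/2}\to0$. For a linear combination $b$ of the $h_k$, (A1) bounds the quadratic form of the inverse covariance of $Z+\zeta^{(t)}$ by

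$$\int_{E_t^c}|\tilde b|^2\gamma+|E_t|^{1/2}|b|^2.$$

Monotonicity and continuity give $\liminf P_t^*(Z+\zeta^{(t)})\ge\mathcal G(\Gamma^0)$. By v), $P_t^*(Z)\to\mathcal G(\Gamma^0+\Gamma^1)$. Theorem 5.1 now yields (5.1). ∎

### Proof of Theorem 5.5

Part a) is Theorem 4.4 under iiic).

Suppose that $\kappa_t$ is unbounded. Choose an index $k$, lengths $t_1<t_2<\cdots$, and frequencies $\omega_j$ such that $|(\tilde s_k-\tilde s_1)(\omega_j)|\ge4^j\sqrt{t_j}$ at length $t_j$. Take $\tau$ from (A4) with $I=\{1,\dots,t_j\}$ and $\ell=t_j$, and put $w_{ji}=\tau_i\cos(\omega_ji+\alpha_j)$. Since $n\ge t$, the sequence $w_j$ is supported in $W$. For a suitable phase $\alpha_j$,

$$w_j^{\mathsf T}(s_k-s_1)\ge4^j\sqrt{t_j},\qquad\int|\tilde w_j|\le\sqrt2.$$

For $\epsilon_0>0$, let $Z$ be as in iv) with

$$\gamma=\epsilon_0\Big(1+\sum_{j\ge1}2^{-j}|\tilde w_j|\Big).$$

Then $\int\gamma\le3\epsilon_0$ and

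$$\operatorname{Var}(w_j^{\mathsf T}Z)=\int|\tilde w_j|^2/\gamma\le2^j\sqrt2/\epsilon_0.$$

If $\theta\sqrt{t_j}\ge2^{-j}$, then $w_j^{\mathsf T}h_k\ge2^j$. The statistic $w_j^{\mathsf T}X$ then separates hypotheses $1$ and $k$ with error tending to zero, so

$$\limsup_jP_{t_j}^*(Z)\le1-2/M.\tag{A8}$$

*Part b):* Take $\theta=2^{-j}/\sqrt{t_j}$ at $t=t_j$, and $\theta=t^{-1/2}$ at other lengths. Let $\zeta^{(t_j)}$ be white Gaussian noise of variance $2^{-j}$. In the noise $Z+\zeta^{(t_j)}$, the diagonal entries of the matrix that determines the MAP error are at most $2^j|h_l|^2\le4B^22^{-j}$. Hence $P_{t_j}^*(Z+\zeta^{(t_j)})\to1-1/M$. Apply Theorem 5.1 and (A8).

*Part c):* Take $\theta=C/\sqrt t$, so that (A8) still holds. If some $|\tilde h_l|^2$ is not uniformly integrable, Theorem 5.3 gives the result. Otherwise, consider the relation

$$\int|\tilde h_l|^2f-|h_l|^2\int f\to0.$$

By (5.2), it holds for trigonometric polynomials $f$. It extends to bounded measurable $f$ by uniform integrability, since the Fejér means of $f$ are uniformly bounded and converge in measure. For each $\varepsilon>0$, taking $f=(1/\gamma+\varepsilon)^{-1}\le\gamma$ gives

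$$\limsup_t\max_l\int\frac{|\tilde h_l|^2}{1/\gamma+\varepsilon}\le3H^2\epsilon_0.$$

The same bound holds for a sequence $\varepsilon_t$ that tends to zero slowly enough. Let $\zeta^{(t)}$ be white Gaussian noise of variance $\varepsilon_t$. By (A1) and the continuity of $\mathcal G$ at $0$, a sufficiently small $\epsilon_0$ gives

$$\liminf P_t^*(Z+\zeta^{(t)})>1-\frac3{2M}.$$

Theorem 5.1, applied with $\mathcal T=\{t_j\}$, and (A8) now exclude consistency. ∎
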